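# A Short Convergence Proof for Model Efficient Fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model efficient fine-tuning (MeFT), introduced by Jiang et al., treats low-rank adaptation (LoRA) and representation fine-tuning (ReFT) as stochastic gradient descent (SGD) on the two factors of a matrix $W_0+BA$. Their main theorem bounds the smallest expected squared gradient norm by $2.5\sqrt{D\hat L\zeta^2/T}$, by way of a smoothness lemma for the factorized loss. We give a direct proof that needs no such lemma. It writes the change in the weight matrix in two ways and telescopes the resulting inequality. The proof covers the original step size and the full range of $T$, and it lowers the constant from $2.5$ to $2$. It also allows the factor $\sqrt r$ in $\hat L$ to be dropped.

## 1. Introduction

LoRA [3] and ReFT [9] adapt a frozen language model by training a pair of thin matrices. Their analysis meets an obstacle: a loss that is smooth in the weights need not be smooth in the factors [5]. Jiang et al. [4] obtained an $\mathcal O(1/\sqrt T)$ rate for both methods under boundedness assumptions. They first estimate a Lipschitz constant for the gradient in the factors and then analyze SGD. Later work in other settings instead expands the loss around the current factors [6, 7]. This produces cubic and quartic terms in the step, which need an argument of their own.

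Under the assumptions of [4], both detours can be avoided. Those assumptions bound the *next* iterate as well as the current one. The change in the weights is therefore at most a constant times the length of the step, however long the step is, and no term beyond second order appears.

**Contributions.** a) We prove Theorem 2 of [4] at full strength with no auxiliary lemma and no appeal to an outside convergence theorem. b) The same lines give a smaller constant and a bound without an explicit rank factor. c) The proof also repairs an arithmetic slip in the original argument, which as written supports the constant $4$ rather than $2.5$.

The ingredients are classical: the product rule for differences, the descent inequality, and the SGD summation of Ghadimi and Lan [1]. Our contribution is their arrangement. The complete proof is in Appendix A.3, and Appendices A.1 and A.2 compare it with the closest earlier arguments.

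## 2. Preliminaries and Problem Formulation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_2$ for the largest singular value. Recall that $\|MN\|$ is at most both $\|M\|_2\|N\|$ and $\|M\|\|N\|_2$, and that $\|M\|_2\le\|M\|$. Pairs of matrices carry the Euclidean norm, $\|(A,B)\|^2=\|A\|^2+\|B\|^2$.

**LoRA.** Given frozen weights $W_0\in\mathbb R^{d\times k}$ and a rank $r\geq1$, LoRA trains $A\in\mathbb R^{r\times k}$ and $B\in\mathbb R^{d\times r}$ and uses the weights $W=W_0+BA$.

**ReFT.** The variant analyzed in [4], DiReFT with zero bias, multiplies a hidden representation by $I+U_2^\top U_1$. This is the case $W_0=I$, $B=U_2^\top$, $A=U_1$.

**Problem formulation.** Let $f=\frac1{|\mathcal D|}\sum_{s\in\mathcal D}f_s$ be an average of differentiable losses on $\mathbb R^{d\times k}$ over a finite dataset $\mathcal D$. For $v=(A,B)$, the objective is

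$$F(v)=f(W_0+BA),$$

which is written $f(v,\theta_0)$ in [4]. We define $F_s$ from $f_s$ in the same way. As in [4], $F\ge f^*>-\infty$. By the chain rule,

$$\nabla F(v)=(B^\top H,\;HA^\top),\qquad H=\nabla f(W_0+BA).\tag{1}$$

## 3. Model Efficient Fine-tuning (MeFT)

The algorithm is mini-batch SGD on $F$ from a fixed starting point.

> **Algorithm 1: MeFT [4]**
>
> **Input:** starting pair $v_1$, horizon $T$, step size $\alpha$.
>
> For $t=1,\dots,T$:
> 1. Draw a mini-batch $\mathcal S_t$ from $\mathcal D$.
> 2. Set $g_t=\frac1{|\mathcal S_t|}\sum_{s\in\mathcal S_t}\nabla F_s(v_t)$.
> 3. Set $v_{t+1}=v_t-\alpha g_t$.

The sampling is unbiased, meaning $\mathbb E[g_t\mid v_t]=\nabla F(v_t)$. There are finitely many possible batches, so all expectations below are finite. Write $v_t=(A_t,B_t)$ and $W_t=W_0+B_tA_t$ for $t\ge1$.

The following are the assumptions of [4], with positive constants $L,\sigma,C,G,\zeta$.

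**Assumption 1** *$\|\nabla f(W)-\nabla f(W')\|\le L\|W-W'\|$ for all $W,W'$.*

**Assumption 2** *Every iterate satisfies $\|A_t\|_2\le\sigma$ and $\|B_t\|_2\le\sigma$.*

**Assumption 3** *At every step, 1) $\|W_{t+1}-W_t\|\le C(\|A_{t+1}-A_t\|+\|B_{t+1}-B_t\|)$, and 2) $\|\nabla f(W_t)\|\le G$.*

**Assumption 4** *At every step, $\mathbb E\|g_t-\nabla F(v_t)\|^2\le\zeta^2$.*

We impose Assumptions 3 and 4 only along the run, and we omit the coercivity assumed in [4]. Our hypotheses are thus implied by the original ones.

**Theorem 1** *Suppose Assumptions 1 to 4 hold. Put $D=F(v_1)-f^*$ and $\mu=\min\{C,\sigma\}$, and fix any $K\ge2L\mu^2+G$. If $T\ge4KD/\zeta^2$, then Algorithm 1 with $\alpha=\sqrt{D/(K\zeta^2T)}$ satisfies*

$$\min_{1\le t\le T}\mathbb E\|\nabla F(v_t)\|^2\;\le\;\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(v_t)\|^2\;\le\;2\sqrt{\frac{DK\zeta^2}{T}}.\tag{2}$$

**Convergence rate.** Since $\mu^2\le C\sigma\le C\sqrt r\,\sigma$, we may take

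$$K=\hat L:=2LC\sqrt r\,\sigma+G.$$

The step size and the condition on $T$ are then exactly those of Theorem 2 in [4], and (2) is its conclusion with $2$ in place of $2.5$.

**Role of the rank.** The choice $K=2L\sigma^2+G$ is also allowed, and it involves neither $r$ nor $C$. The explicit factor $r^{1/4}$ in the rate of [4] is therefore unnecessary, although $\sigma$, $G$, $\zeta$ and $D$ may themselves vary with $r$. Mu and Klabjan [6] earlier obtained rates with no explicit rank factor for deterministic LoRA.

## Appendix A. Additional Analysis

### A.1. Methodology comparison

Each analysis in Table 1 must bound the change in the loss over one step, and the table compares how this is done. The works [2, 6, 7, 8] prove different theorems, several in harder settings, and our argument does not replace them there. We know of no earlier proof of the precise statement in [4] other than the one given there.

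**Table 1: Routes to a one-step inequality**

| Analysis | Route | Work that our proof omits |
|---|---|---|
| Jiang et al. [4] | Lipschitz bound for $\nabla F$ | Splitting and bounding the differences of both gradient blocks |
| Ghiasvand et al. [2] | Smoothness in each factor separately | Two descent inequalities and a gradient at a half-updated point |
| Mu and Klabjan [6] | Expansion at the current iterate | Controlling cubic and quartic terms by an adaptive step size |
| Wang et al. [8], stochastic case | Smoothness of $F$ on a ball | A Lipschitz bound for $\nabla F$ throughout the ball |
| Shou and Lei [7] | Expansion at the current iterate | Absorbing higher-order terms through a bound on every sample gradient |
| This paper | Two forms of $W_{t+1}-W_t$ | – |

### A.2. Related Works

**Descent inequalities for LoRA.** Applying the smoothness of $f$ to the expanded product, as we do, is also the approach of [6, 7]. The closest statement to our inequality (6) is Lemma B.3 of Shou and Lei [7]. In our notation, it has in place of $K$ the coefficient

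$$M_t+L(1+\alpha M_t/2)^2\big(\|A_t\|_2^2+\|B_t\|_2^2\big),$$

where $M_t$ bounds every sample gradient at $W_t$. The constant $G$ bounds only the full gradient, so that lemma does not directly give the theorem of [4]. Using the bound on $B_{t+1}$ removes both the need for $M_t$ and the dependence on $\alpha$.

Wang et al. [8] point out that a variance bound does not control the cubic and quartic terms in the expansion of [6]. They also show that plain SGD can fail in expectation for a general finite-variance oracle when the factors are not assumed bounded.

**Composite and stochastic optimization.** The constant $2L\sigma^2+G$ has the familiar form $\ell_g^2L_f+\ell_fL_g$ of a smoothness constant for a composition $f\circ g$; see, for example, [10]. Reaching it by that rule requires bounding the Jacobian of $(A,B)\mapsto BA$ and its Lipschitz constant on a convex region, which we do not need. The passage from (6) to (2) is the standard argument of Ghadimi and Lan [1], and we include it in full.

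### A.3. Proof for Theorem 1

**Proof** If $D=0$, every iterate equals $v_1$, which minimizes $F$, and (2) is trivial. Assume $D>0$.

Fix $t$, and put $H=\nabla f(W_t)$ and $(X,Y)=v_{t+1}-v_t=-\alpha g_t$. The change in the weights has the two forms

$$\Delta:=W_{t+1}-W_t\;=\;B_{t+1}X+YA_t\;=\;(B_tX+YA_t)+YX.\tag{3}$$

The first form and Assumption 2 give $\|\Delta\|\le\sigma(\|X\|+\|Y\|)$, and Assumption 3 gives the same bound with $C$. Hence

$$\|\Delta\|^2\le\mu^2(\|X\|+\|Y\|)^2\le2\mu^2\alpha^2\|g_t\|^2.\tag{4}$$

The second form and (1), together with $\|H\|\le G$ and $\|YX\|\le\frac12(\|X\|^2+\|Y\|^2)$, give

$$\langle H,\Delta\rangle=-\alpha\langle\nabla F(v_t),g_t\rangle+\langle H,YX\rangle\le-\alpha\langle\nabla F(v_t),g_t\rangle+\tfrac G2\alpha^2\|g_t\|^2.\tag{5}$$

By Assumption 1, followed by (4), (5) and $2L\mu^2+G\le K$,

$$\begin{aligned}
F(v_{t+1})-F(v_t)&=\int_0^1\langle\nabla f(W_t+u\Delta),\Delta\rangle\,du\;\le\;\langle H,\Delta\rangle+\tfrac L2\|\Delta\|^2\\
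&\le-\alpha\langle\nabla F(v_t),g_t\rangle+\tfrac K2\alpha^2\|g_t\|^2.
\end{aligned}\tag{6}$$

Let $m_t=\mathbb E\|\nabla F(v_t)\|^2$. Unbiasedness gives $\mathbb E\langle\nabla F(v_t),g_t\rangle=m_t$, so expanding the square in Assumption 4 gives $\mathbb E\|g_t\|^2\le m_t+\zeta^2$. The choices of $\alpha$ and $T$ give $TK\alpha^2\zeta^2=D$ and $K\alpha\le\frac12$. Taking expectations in (6) and summing over $t$, we obtain

$$-D\;\le\;\mathbb EF(v_{T+1})-F(v_1)\;\le\;-\frac{3\alpha}4\sum_{t=1}^Tm_t+\frac D2.\tag{7}$$

Therefore $\frac1T\sum_{t=1}^Tm_t\le\frac{2D}{\alpha T}=2\sqrt{DK\zeta^2/T}$. ∎

### A.4. Remarks on the original argument

These remarks are not used in the proof.

**The constant.** Multiplying Eq. (21) of [4] by $2/\alpha$ produces the noise term $2\hat L\alpha\zeta^2$, whereas Eq. (22) there has $\hat L\alpha\zeta^2/2$. With the correct term, that argument ends with the constant $4$. The loss comes from bounding $\|g_t\|^2$ through $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. Expanding the square exactly, as in [1], avoids it, so the theorem stated in [4] is true.

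**The norm.** Lemma 1 of [4] is stated and used in the Euclidean norm, but its proof measures a pair by the sum of its two Frobenius norms. A complete proof along that route needs a further step to pass between these norms.

**The constant $C$.** Part 1 of Assumption 3 cannot hold for all pairs of factors. If we compare $(\lambda A,\lambda B)$ with $(0,0)$, where $BA\ne0$, its left side grows like $\lambda^2$ and its right side like $\lambda$. It must be read on a restricted set containing the iterates, and Theorem 1 covers every such reading. Along the run, (3) shows that it already follows from Assumption 2 with $C=\sigma$. We keep it only so that Theorem 1 includes the original statement for every admissible $C$.
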